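# Multiplicative Iterative Algorithms without an Objective Function

Claude

*Autonomous unpublished manuscript*

We study Chahine's iteration $x_j^{n+1}=x_j^n b_j/[Ax^n]_j$ for an irreducible nonnegative matrix $A$ that need not be symmetric. Suppose that the spectral radius of $DA$ is a convex function of the nonnegative diagonal matrix $D$. Then the iteration converges for all positive data and starting points, whether or not $Ax=b$ is consistent, and its limit solves the associated complementarity problem. The hypothesis holds for inverses of irreducible M-matrices, and near every symmetric positive definite matrix with positive entries. It is equivalent to a weighted form of the Kullback-Leibler inequality of the EM algorithm, required for all data $b=Az$ with $z>0$. The convergence proof also covers damped steps and a class of concave maps in place of $A$.

*Key words:* multiplicative iterative algorithms, Chahine's method, Kullback-Leibler divergence, Perron root, M-matrices, complementarity.

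## 1. Introduction

This paper concerns the iteration

$$x_j^{n+1}=x_j^n\,b_j/[Ax^n]_j,\qquad j=1,2,\dots,N, \tag{1.1}$$

for the system $Ax=b$, where $A$ is a nonnegative $N\times N$ matrix, $b>0$ and $x^0>0$. It was proposed by GOLD [12] for unfolding spectra and by CHAHINE [4] for remote sensing.

If $A$ is symmetric and nonnegative definite, then $Ax-b$ is the gradient of a convex function and (1.1) is the image space reconstruction algorithm (ISRA). Its convergence was proved by DE PIERRO [7] for a unique minimizer and by EGGERMONT [8] in general. Following the analysis of the EM algorithm by VARDI et al. [14], the proof in [8] combines two monotonicity properties: the objective function decreases, and the Kullback-Leibler divergence from a solution nearly does. The general iteration (1.1) is set aside in [8, Section 6.2], on the grounds that it must oscillate when the system is inconsistent.

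For nonsymmetric $A$ there is in general no objective function. We ask whether the second monotonicity can stand on its own, and which property of $A$ then replaces convexity. Positive definiteness of $A+A^T$ is the obvious candidate, but it does not even give convergence (Section 6.4). The appropriate property is convexity of the Perron root

$$\rho(s)=\text{spectral radius of }D(s)A,\qquad s\ge0, \tag{1.2}$$

where $D(s)$ is the diagonal matrix with diagonal $s$. We show that if $A$ is irreducible and $\rho$ is convex, then (1.1) always converges to a solution of

$$x\ge0,\qquad Ax\ge b,\qquad x_j([Ax]_j-b_j)=0,\quad j=1,2,\dots,N. \tag{1.3}$$

The matrix may be singular and the system inconsistent.

The main tool is the weighted divergence

$$d_w(x\|x')=\sum_j w_j\,[\,x_j\log(x_j/x'_j)+x'_j-x_j\,].$$

For every solution $z$ of (1.3) we find weights $y\ge0$ and $c=A^Ty>0$ such that

$$d_c(z\|x^n)-d_c(z\|x^{n+1})\ \ge\ d_y(b\|Ax^n). \tag{1.4}$$

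Conversely, if (1.4) holds with the weights described in Section 6 for all data $b=Az$, $z>0$, and all starting points, then $\rho$ is convex. We do not claim that convexity of $\rho$ is necessary for convergence itself.

We carry out the argument for a class of concave maps in place of $A$. This class contains the EM algorithm with a positive system matrix, and there the Perron root is linear. The Kullback-Leibler divergence thus enters the theories of EM, ISRA and (1.1) for one reason, which does not involve a likelihood.

Earlier convergence results for nonsymmetric kernels include the sufficient conditions of BARCILON [2] for radiative transfer, and the result of CHU [5] for the triangular kernels of limb viewing. The latter are reducible and are not treated here. Convexity of (1.2) for inverse M-matrices is due to FRIEDLAND [11], and it is also known for nonnegative definite matrices; see DELMAS et al. [6].

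The closest method comes from population dynamics. ZEEMAN and ZEEMAN [15] relate global stability of competitive Lotka-Volterra systems to the position of an invariant surface relative to its tangent plane. BAIGENT and HOU [1] extend the underlying Lyapunov method to maps, including the Leslie-Gower model. Our weights are likewise normal to an invariant surface. Those criteria are tested at a given equilibrium, whereas ours involves $A$ alone and covers all data, including boundary and nonunique solutions.

## 2. Assumptions

Products, quotients and inequalities of vectors are taken componentwise. We write $e^j$ for the unit vectors and $\mathbf 1$ for their sum, and we take $N\ge2$.

Let $F:\mathbb R^N_+\to\mathbb R^N_+$ and $b>0$. We consider the explicit algorithm of [8] with the gradient replaced by $F(x)-b$:

$$x_j^{n+1}=\frac{x_j^n}{1+\omega_j\,(F_j(x^n)-b_j)},\qquad 0<\theta_j:=\omega_jb_j\le1,\qquad x^0>0. \tag{2.1}$$

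For $F(x)=Ax$ and $\theta=\mathbf 1$ this is (1.1). By a *solution* we mean a vector $x$ with

$$x\ge0,\qquad F(x)\ge b,\qquad x_j(F_j(x)-b_j)=0,\quad j=1,2,\dots,N. \tag{2.2}$$

The following conditions are in force in Sections 3–5.

**2.1** The map $F$ is continuous and positively homogeneous of degree one, and its components are concave. It is continuously differentiable on $\mathbb R^N_+\setminus\{0\}$, with Jacobian $J(x)$.

**2.2** There are a constant $K$ and a symmetric, irreducible, nonnegative matrix $S$ with positive diagonal such that $S\le J(x)\le KS$ entrywise for all $x\ne0$.

**2.3** The Perron root

$$\rho(s)=\inf_{x>0}\ \max_j\ s_jF_j(x)/x_j \tag{2.3}$$

is convex on $\mathbb R^N_+$.

For $F(x)=Ax$, formula (2.3) agrees with (1.2) by the Collatz-Wielandt formula [3]. We shall see in Lemma 6.1 that for irreducible $A$ assumption 2.3 implies the other two.

By 2.1 and 2.2, $F$ is order preserving, and for $x,z\ge0$ with $z\neq0$,

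$$J(z)z=F(z),\qquad F(x)\le J(z)x,\qquad Sx\le F(x)\le KSx. \tag{2.4}$$

In particular, all iterates (2.1) are well defined and positive.

## 3. The Perron root and the weights

In this section we construct the weights and describe the solution set.

The function $\rho$ is nondecreasing and positively homogeneous. Being convex, it is subadditive. Hence $|\rho(s)-\rho(s')|\le\|s-s'\|_\infty\,\rho(\mathbf 1)$, and $\rho$ is continuous.

**LEMMA 3.1.** *If $x>0$, then $\rho(x/F(x))=1$. If $x\ge0$ and $F_j(x)=b_j$ whenever $x_j>0$, then $\rho(x/b)\le1$.*

PROOF. Let $x>0$ and $s=x/F(x)$. Using $x$ in (2.3) gives $\rho(s)\le1$. Given $x'>0$, let $t=\min_k x'_k/x_k$ be attained at $j$. Then $F_j(x')\ge tF_j(x)$, so $s_jF_j(x')/x'_j\ge1$. This proves the first assertion.

For the second, fix $t<1$. For small $\varepsilon>0$ we have $tx/b\le(x+\varepsilon\mathbf 1)/F(x+\varepsilon\mathbf 1)$, so $t\rho(x/b)\le1$. □

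**LEMMA 3.2.** *For every $z\ge0$, $z\ne0$, there is a vector $y\ge0$ with the same support as $z$ such that $c=J(z)^Ty$ and $q=c\,F(z)$ satisfy*

$$y\,F(z)=c\,z,\qquad \langle y,F(z)\rangle=1, \tag{3.1}$$

$$\langle q,s\rangle\le\rho(s)\quad\text{for all }s\ge0. \tag{3.2}$$

*Moreover, $c_j>0$ whenever $F_j(z)>0$.*

PROOF. First let $z>0$, and let $q$ be a subgradient of $\rho$ at $z/F(z)$. Monotonicity gives $q\ge0$. Homogeneity gives (3.2), with equality at $z/F(z)$. By Lemma 3.1 the function

$$\Phi(x)=\sum_j q_jx_j/F_j(x) \tag{3.3}$$

attains its maximum over $x>0$ at $z$, and $\Phi(z)=1$. Its partial derivatives are

$$\partial_k\Phi(x)=\frac{q_k}{F_k(x)}-\sum_j\frac{q_jx_j}{F_j(x)^2}\,J_{jk}(x). \tag{3.4}$$

Put $y=qz/F(z)^2$. Then $\nabla\Phi(z)=0$ reads $J(z)^Ty=q/F(z)$. Hence $q=cF(z)$, and (3.1) follows.

To reach the boundary we need a uniform estimate for $y$. By (3.1), $\pi=yF(z)$ is the stationary distribution of the irreducible stochastic matrix

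$$P=D(F(z))^{-1}J(z)D(z). \tag{3.5}$$

The entries of $P$ are within a factor $K$ of those of $D(Sz)^{-1}SD(z)$. Since $S$ is symmetric, the latter has stationary distribution $z\,(Sz)/\langle z,Sz\rangle$.

The Markov chain tree theorem [10, Ch. 6, Lemma 3.1] expresses stationary probabilities as $\tau_j/\sum_k\tau_k$. Here each $\tau_j$ is a fixed homogeneous polynomial of degree $N-1$ in the transition probabilities, with nonnegative coefficients. Together with (2.4) this gives

$$K^{-2N}z\ \le\ \langle z,Sz\rangle\,y\ \le\ K^{2N}z. \tag{3.6}$$

For general $z$, apply the above to $z+\varepsilon\mathbf 1$, and let $\varepsilon\to0$ along a sequence on which $y$ converges. The relations (3.1), (3.2) and (3.6) persist in the limit. By (3.6), $y$ and $z$ have the same support, and $c\ge Sy$ dominates a positive multiple of $F(z)$. □

We call $y,c,q$ *weights at $z$*. By continuity, the corresponding function (3.3) satisfies $\Phi(x)\le1$ at every $x\ge0$ with $F(x)>0$.

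**LEMMA 3.3.** *Let $x\ge0$ satisfy $\rho(x/b)\le1$, and let $F_j(x)\ge b_j$ whenever $x_j>0$. Then $F_j(x)=b_j$ whenever $x_j>0$.*

PROOF. We may assume $x\ne0$. With weights at $x$,

$$\rho(x/b)\ \ge\ \sum_j c_jx_j\,F_j(x)/b_j\ \ge\ \sum_jc_jx_j=1. \tag{3.7}$$

Equality must hold throughout, and $c_jx_j>0$ on the support of $x$. □

**COROLLARY 3.4.** *The solutions of (2.2) form the convex set*

$$X=\{x\ge0:\ F(x)\ge b,\ \rho(x/b)\le1\}.$$

This follows from Lemmas 3.1 and 3.3. We shall see that $X$ is not empty. By (3.7) it is then the solution set of the convex program

$$\text{minimize }\rho(x/b)\quad\text{subject to }x\ge0,\ F(x)\ge b, \tag{3.8}$$

whose optimal value is $1$. The algorithm is not a descent method for (3.8): for $\theta=\mathbf 1$ we have $\rho(x^n/b)=1$ from the first step on, and feasibility is in general attained only in the limit.

## 4. Monotonicity of the algorithm

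We now prove (1.4) and its damped version. For $x>0$ put

$$m_j(x)=1+\omega_j(F_j(x)-b_j),\qquad G(x)=x/m(x),\qquad T(x)=bx/F(x).$$

Thus $x^{n+1}=G(x^n)$, and $T$ is the undamped step. Let $u_j=b_j/F_j(e^j)$.

**LEMMA 4.1.** *For $x>0$ we have $\rho(T(x)/b)=1$ and*

$$x+(G(x)-x)/\theta\ \le\ T(x)\ \le\ u. \tag{4.1}$$

PROOF. The first assertion is Lemma 3.1. Since $1/G(x)=(\mathbf 1-\theta)/x+\theta/T(x)$, the inequality between the harmonic and arithmetic means gives $G(x)\le(\mathbf 1-\theta)x+\theta\,T(x)$. Finally, $F_j(x)\ge x_jF_j(e^j)$. □

**LEMMA 4.2.** *Let $z$ be a solution, with weights $y,c,q$, and put $w=c/\theta$. Then $w>0$, and for all $x>0$,*

$$d_w(z\|x)-d_w(z\|G(x))\ \ge\ \sum_j\frac{y_j}{\omega_j}\,[\,m_j(x)-1-\log m_j(x)\,]\ \ge\ 0. \tag{4.2}$$

*For $\theta=\mathbf 1$ the sum equals $d_y(b\|F(x))$.*

PROOF. Since $F(z)\ge b>0$, Lemma 3.2 gives $c>0$. On the support of $y$ we have $F_j(z)=b_j$, so (3.1) yields $w_jz_j=y_j/\omega_j$ and $\langle y,b\rangle=1$. The left side of (4.2) is therefore

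$$-\sum_j\frac{y_j}{\omega_j}\log m_j(x)+\langle w,\,x-G(x)\rangle .$$

By (4.1) the last term is at least $\langle c,x\rangle-\langle c,T(x)\rangle$. Concavity, in the form (2.4), gives

$$\langle c,x\rangle=\langle y,J(z)x\rangle\ge\langle y,F(x)\rangle.$$

Since $cb\le q$, inequality (3.2) gives

$$\langle c,T(x)\rangle\le\langle q,x/F(x)\rangle\le1=\langle y,b\rangle.$$

Hence $\langle w,x-G(x)\rangle\ge\langle y,F(x)-b\rangle=\sum_j(y_j/\omega_j)(m_j(x)-1)$, which proves (4.2). For $\theta=\mathbf 1$ we have $m(x)=F(x)/b$, and the last assertion follows. □

## 5. Convergence of the algorithm

It remains to find an accumulation point that is a solution. With no objective function available, we use the averages $\bar x^n=\frac1n\sum_{k=0}^{n-1}x^k$.

**LEMMA 5.1.** *The sequence $\{x^n\}_n$ is bounded, and every accumulation point of $\{\bar x^n\}_n$ is a solution. In particular, solutions exist.*

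PROOF. By (4.1), $x_j^n\le\max(x_j^0,u_j)$ and

$$\bar x^n\le\frac1n\sum_{k=0}^{n-1}T(x^k)+\frac{x^0}{n\theta}.$$

Subadditivity gives $\rho(\bar x^n/b)\le1+O(1/n)$. Next, concavity of $m_j$ and the inequality between the arithmetic and geometric means give

$$m_j(\bar x^n)\ \ge\ \Big(\prod_{k=0}^{n-1}m_j(x^k)\Big)^{1/n}=(x_j^0/x_j^n)^{1/n}. \tag{5.1}$$

Hence $\liminf F_j(\bar x^n)\ge b_j$ for all $j$, and Corollary 3.4 applies. □

The next lemma deals with nonunique solutions.

**LEMMA 5.2.** *Let $z$ be a solution with support $I$. If $x\ge0$ vanishes outside $I$ and $F_j(x)=b_j$ for all $j\in I$, then $F(x)=F(z)$. In particular, $x$ is a solution.*

PROOF. For $0<t<1$ let $\xi(t)=(1-t)z+tx$. This vector has support $I$. By concavity, $F(\xi(t))>0$, and $F_j(\xi(t))\ge b_j$ for $j\in I$. By Lemma 3.1 and convexity, $\rho(\xi(t)/b)\le1$. Lemma 3.3 now shows that

$$F_j(\xi(t))=b_j,\qquad j\in I. \tag{5.2}$$

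Take weights at $\zeta=\xi(1/2)$, and let $\Phi$ be given by (3.3). By (5.2), $\Phi(\xi(t))$ is affine in $t$. It is at most $1$ and equals $1$ at $t=1/2$, so it is identically $1$. Thus every $\xi(t)$ maximizes $\Phi$, and $\partial_k\Phi(\xi(t))\le0$ for all $k$.

Similarly, for $j\in I$ the nonnegative function $v\mapsto[J(\zeta)v]_j-F_j(v)$ is affine along the segment and vanishes at $\zeta$. It therefore vanishes at every $\xi(t)$. Differentiating it in the direction $e^k$ gives $J_{jk}(\xi(t))\le J_{jk}(\zeta)$. By (3.4),

$$\frac{q_k}{F_k(\xi(t))}\ \le\ \sum_{j\in I}\frac{q_j\,\xi_j(t)}{b_j^2}\,J_{jk}(\zeta).$$

At $t=1/2$ both sides equal $c_k>0$. The left side is convex in $t$ and the right side is affine, so they coincide for all $t$. The concave function $F_k(\xi(t))$ is thus the reciprocal of a positive affine function, and hence constant. Now let $t\to0$ and $t\to1$. □

Since $X$ is convex, it contains a point $z$ whose support $I$ contains the support of every solution. By Lemma 5.1, $\sum_{j\notin I}\bar x_j^n\to0$, so

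$$\liminf_{n\to\infty}\sum_{j\notin I}x_j^n=0.$$

Summing (4.2) over the iterates shows that $m_j(x^n)\to1$, that is $F_j(x^n)\to b_j$, for $j\in I$. Hence $\{x^n\}_n$ has an accumulation point $x^*$ to which Lemma 5.2 applies, and $x^*$ is a solution.

We finish as in [8] and [14]. With weights at $x^*$, the sequence $d_w(x^*\|x^n)$ is nonincreasing and tends to zero along a subsequence. It therefore tends to zero, and $x^n\to x^*$.

Finally, let $x$ be any solution. Then $(x+z)/2$ is a solution with support $I$, so $b_j\ge(F_j(x)+b_j)/2\ge b_j$ for $j\in I$. Lemma 5.2 gives $F(x)=F(z)$. This establishes the main result.

**THEOREM 5.3.** *Under assumptions 2.1–2.3, for all $b>0$ and $x^0>0$ the algorithm (2.1) converges to a solution of (2.2). All solutions have the same image under $F$. In particular, if $F(x)=b$ has a nonnegative solution, then the limit is one.*

A suitable starting point gives estimates that depend only on $N$. They parallel the $(\log N)/n$ bound of ZHAO [16] for the EM algorithm.

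**THEOREM 5.4.** *Under assumptions 2.1–2.3, let $\theta=\mathbf 1$ and $x^0=u/N$. Then for all $n\ge1$,*

$$\rho(\bar x^n/b)\le1,\qquad F(\bar x^n)\ge N^{-1/n}\,b.$$

*Thus $N^{1/n}\bar x^n$ is feasible for (3.8) and optimal within the factor $N^{1/n}$. Moreover, for the weights at any solution,*

$$\sum_{n=0}^\infty d_y(b\|F(x^n))\le\log N.$$

PROOF. By (2.3), $\rho(e^j)=F_j(e^j)$, so convexity gives $\rho(x^0/b)\le1$. For $n\ge1$, Lemma 4.1 gives $\rho(x^n/b)=1$ and $x^n\le Nx^0$. The first two estimates now follow from convexity and (5.1).

A solution $z$ satisfies $z\le u$, $\langle c,z\rangle=1$ and $\langle c,x^0\rangle\le\langle q,x^0/b\rangle\le1$. Hence $d_c(z\|x^0)\le\log N$, and it remains to sum (4.2). □

## 6. Applications to linear models

Now let $F(x)=Ax$, with $A$ nonnegative and irreducible. Assumption 2.1 is trivial, and we first dispose of 2.2.

**LEMMA 6.1.** *If $\rho$ is convex, then $A$ has positive diagonal, and $a_{jk}>0$ implies $a_{kj}>0$.*

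PROOF. Convexity gives

$$\rho(s+te^j)\le\rho(s)+t\,a_{jj},\qquad t\ge0. \tag{6.1}$$

Since $\rho$ is strictly increasing in each variable for $s>0$, this forces $a_{jj}>0$.

Write $j\to k$ if $a_{jk}>0$. Suppose that some edge has no reverse, and take a shortest path leading back. After relabelling we obtain a cycle $0\to1\to\dots\to p\to0$ with $p\ge2$, and with no edge from $0$ into $R=\{2,\dots,p\}$.

Choose $s$ with support $\{0\}\cup R$ so that $s_0a_{00}=1$ and the block $M$ of $D(s)A$ on $R$ has spectral radius one. By block triangularity, $\rho(s)=1$.

For small $t>0$, let $x>0$ be the Perron vector of $D(s+te^1)A$ restricted to the vertices of the cycle, with $x_0=1$. By (6.1) its eigenvalue is $\lambda=1+O(t)$. Row $0$ reads $(\lambda-1)x_0=s_0a_{01}x_1$, so $x_1=O(t)$. Row $1$ gives $\lambda x_1\ge ta_{12}x_2$, so $x_2=O(1)$. The remaining rows give $x_{i+1}=O(x_i)$ for $2\le i<p$, and $1=O(x_p)$.

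Along a sequence $t\to0$, the restriction of $x$ to $R$ therefore converges to a vector $v>0$. It satisfies $Mv\le v$, with strict inequality in row $p$ because $a_{p0}>0$. Every vertex of $R$ leads to $p$ within $R$, so $M^pv<v$. Thus $M$ has spectral radius less than one, a contradiction. □

We may thus take $S_{jk}=\min(a_{jk},a_{kj})$ in assumption 2.2.

**COROLLARY 6.2.** *If $A\ge0$ is irreducible and (1.2) is convex, then Theorems 5.3 and 5.4 hold for $F(x)=Ax$, and the iteration (1.1) satisfies (1.4).*

With $b_j=r_j-1$ and $\omega_j=1/r_j$, the corollary also covers the LESLIE-GOWER competition model [13],

$$x_j^{n+1}=r_jx_j^n/(1+[Ax^n]_j).$$

For such $A$, every positive orbit converges, whatever the growth factors $r_j>1$.

We turn to the converse. For $z>0$ let $P=D(Az)^{-1}AD(z)$, let $\pi$ be its stationary distribution, and put

$$y=\pi/(Az),\qquad c=\pi/z,\qquad \langle v,v'\rangle_\pi=\sum_j\pi_jv_jv'_j.$$

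These definitions do not require convexity. They give $c=A^Ty$, and they are the only weights compatible with (3.1).

**THEOREM 6.3.** *For irreducible $A\ge0$ the following are equivalent.*

*(a) The Perron root (1.2) is convex.*

*(b) For all $z>0$ and $x>0$, with $b=Az$,*
$$d_c(z\|x)-d_c(z\|T(x))\ge d_y(b\|Ax).$$

*(c) For all $z>0$ and $v\in\mathbb R^N$ we have $\langle v-Pv,Pv\rangle_\pi\ge0$.*

PROOF. Corollary 6.2 shows that (a) implies (b).

The two sides of (b) differ by exactly $1-\langle c,T(x)\rangle$. For $x(t)=z(\mathbf 1+tv)$,

$$\langle c,T(x(t))\rangle=\sum_j\pi_j\frac{1+tv_j}{1+t[Pv]_j}=1-t^2\langle v-Pv,Pv\rangle_\pi+O(t^3). \tag{6.2}$$

Hence (b) implies (c).

Assume (c). For $s>0$ the Perron root is a simple eigenvalue, so $\rho$ is smooth there. By homogeneity it suffices to examine its Hessian where $\rho(s)=1$. There $s=z/(Az)$, with $z$ the Perron vector of $D(s)A$. The left Perron vector is $c$, so $\nabla\rho(s)=c\,(Az)$.

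Along the curve $s(t)=x(t)/(Ax(t))$ we have $\rho=1$. Differentiating twice and using (6.2) gives

$$\langle h,\nabla^2\rho(s)h\rangle=2\langle v-Pv,Pv\rangle_\pi\ge0,\qquad h=s'(0)=s\,(v-Pv).$$

Since $1$ is a simple eigenvalue of $P$, these vectors $h$ fill a hyperplane that does not contain $s$. Also $\nabla^2\rho(s)s=0$ by homogeneity. So the Hessian is nonnegative definite, and (a) follows by continuity of the spectral radius. □

In relative coordinates, $I-P$ is the linearization of (1.1) at $z$, and (c) says that it is firmly nonexpansive. Thus a linear stability condition, imposed for all exact data, gives global convergence for all positive data. We now apply this criterion.

### 6.1 Symmetric kernels and ISRA

If $A$ is symmetric, then $y$ is proportional to $z$. The matrix $P$ is self-adjoint for $\langle\cdot,\cdot\rangle_\pi$, has spectrum in $[-1,1]$, and has the same inertia as $A$. So (c) holds exactly when $A$ is nonnegative definite. In that case every solution $z$ of (1.3) satisfies

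$$d_{Az}(z\|x^n)-d_{Az}(z\|x^{n+1})\ge d_z(b\|Ax^n).$$

A reducible symmetric matrix splits into irreducible blocks, so a positive diagonal suffices here. With the weights $Az$, ISRA is exactly monotone, and the correction term of [8, Lemma 4.4] is not needed. For related inequalities for least squares and other distances, see EGGERMONT and LARICCIA [9].

### 6.2 Inverse M-matrices

Let $A=B^{-1}$, where $B$ is an irreducible nonsingular M-matrix. Thus $B_{jk}\le0$ for $j\ne k$, and $A>0$ [3]. Examples are the Green's matrices of monotone discretizations of advection-diffusion equations. In general no diagonal scaling makes such a matrix symmetric.

For any nonsingular $A$, setting $r=Pv$ turns (c) into $\langle r,Er\rangle\ge0$, where

$$E=D(\pi)(P^{-1}-I)=D(c)A^{-1}D(Az)-D(cz). \tag{6.3}$$

This matrix has zero row and column sums, so

$$\langle r,Er\rangle=-\tfrac12\sum_{j\ne k}E_{jk}(r_j-r_k)^2. \tag{6.4}$$

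For $A=B^{-1}$ this is nonnegative, which recovers Friedland's theorem [11]. By Corollary 6.2, the iteration (1.1) converges for every $b>0$. The limit $v$ of $Ax^n$ solves the obstacle problem $\min(Bv,\,v-b)=0$. If $B=I-Q$ with $Q$ substochastic, this is the optimal stopping equation $v=\max(b,Qv)$.

### 6.3 Perturbed kernels

Convexity is not confined to these two classes.

**PROPOSITION 6.4.** *Let $A^0$ have positive entries, and let it be symmetric positive definite or the inverse of an M-matrix. Then (1.2) is convex for all $A$ in a neighbourhood of $A^0$.*

PROOF. Let $A>0$ be nonsingular, let $z$ range over the closed unit simplex, and put $s=z/(Az)$. By Perron's theorem on the support of $z$, there is a unique $y\ge0$ with $y=D(s)A^Ty$ and $\langle y,Az\rangle=1$. Uniqueness and local boundedness make $y$ continuous in $(A,z)$.

With $c=A^Ty>0$, the last expression in (6.3) is then continuous as well, and it has zero row and column sums. By compactness it suffices to show that, for $A=A^0$ and every such $z$, the form $\langle r,Er\rangle$ is positive definite on $\mathbf 1^\perp$.

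For an inverse M-matrix this follows from (6.4) and the irreducibility of $A^{-1}$. In the symmetric case $c$ is proportional to $Az$, so $E$ is congruent to $I-A^{1/2}D(s)A^{1/2}$. The largest eigenvalue of $D(s)A$ is $1$ and is simple. Hence $E$ is nonnegative definite, with kernel spanned by $\mathbf 1$. □

In ISRA one has $A=H^TH$ for a system matrix $H$. If this matrix is positive definite with positive entries, then convergence survives a sufficiently small mismatch between projection and backprojection. The admissible mismatch depends neither on the data nor on the starting point.

### 6.4 A monotone kernel for which the iteration fails

Take

$$A=\begin{pmatrix}4&6&1\\1&4&6\\6&1&4\end{pmatrix},\qquad b=11\cdot\mathbf 1.$$

The eigenvalues of $A+A^T$ are $22,1,1$, so $z=\mathbf 1$ is the only solution of (1.3). A limit $x$ of (1.1) is a fixed point, and it is nonzero because $\rho(x/b)=1$. It also satisfies $Ax\ge b$, since otherwise some component of $x^n$ would grow geometrically. So the only possible limit is $\mathbf 1$.

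The map $T$ acts on rays. At the ray of $\mathbf 1$ its multipliers are $(21\pm5\sqrt3\,i)/22$, of squared modulus $129/121$. This ray is therefore repelling, and an orbit can converge to it only by landing on it. But $T(x)$ is a multiple of $\mathbf 1$ only if $x$ is a positive eigenvector of $A$, that is, a multiple of $\mathbf 1$. Hence (1.1) fails to converge from every positive starting point off this ray, although the data are exact.

### 6.5 The EM algorithm

Let $H$ be a rectangular matrix with positive entries and unit column sums, and let $g>0$ be the data. The EM algorithm is (2.1) with $b=\theta=\mathbf 1$ and

$$F_j(x)=\Big(\sum_i h_{ij}\,g_i/[Hx]_i\Big)^{-1}.$$

Each $F_j$ is a multiple of a weighted harmonic mean of positive linear forms, so assumptions 2.1 and 2.2 hold.

We have $\sum_jx_j/F_j(x)=\sum_ig_i$ for all $x>0$. By Brouwer's theorem, every $s>0$ is a multiple of some $x/F(x)$. The identity $\rho(x/F(x))=1$, whose proof did not use convexity, then gives

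$$\rho(s)=\sum_js_j\Big/\sum_ig_i.$$

The conservation of total counts thus says that the Perron root is linear. At a positive solution the weights $c_j$ are all equal, and Lemma 4.2 yields the monotonicity of the unweighted divergence proved in [14].
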